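# A preconditioned large-update interior-point method for circular cone optimization, with nearly linear cost on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full Nesterov–Todd step methods solve circular cone optimization problems with $N$ cones in $O(\sqrt N L)$ iterations, where $L$ is logarithmic in the accuracy. We give a randomized method that needs $O(L)$ iterations from a strictly feasible start. In place of a Newton system, an iteration uses an $\ell_1$-type preconditioner and a sequence of local updates. Two bounds on the expected number of real operations follow. For $n$ variables and a given tree decomposition of the normal equations with bags of size $\tau$, the cost is $\tilde O(n\tau^{\omega-1}L)$. If cones of bounded total dimension are attached to each arc of a network and coupled only by flow conservation, the cost is $n$ times a polynomial in $L$, $\log n$ and the logarithm of an initial scaling ratio. In particular, minimum-cost flows with polynomially bounded integer data can be computed in a nearly linear number of real operations.

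**Keywords:** circular cone, interior-point methods, minimum-cost flow, preconditioning, treewidth

## 1. Introduction

Since the work of Karmarkar [11], interior-point methods (IPMs) have been the main tool for solving conic problems to high accuracy. Nesterov and Todd [15] carried primal-dual path following from linear optimization (LO) to self-scaled cones, and Schmieta and Alizadeh [18] developed the Jordan-algebraic treatment. Kheirfam [12] considered circular cone optimization (CCO) with $N$ cones, $n$ variables and $m$ equations. He proved that a full Nesterov–Todd (NT) step method reaches duality gap $\varepsilon$ in $O(\sqrt N L)$ iterations, with $L$ as in (2) below. Every iteration solves a new NT system.

The factor $\sqrt N$ has been attacked in several ways. Lee and Sidford [13] replaced it by roughly $\sqrt m$ for LO, and Song and Zhang [20] did so for semidefinite optimization. Other authors keep the short steps and make them cheap with dynamic data structures. This gives fast algorithms for dense LO [5] and second-order cone optimization [21]. For LO of treewidth $\tau$ it gives, up to logarithms, the bounds $n\tau^2$ [6] and $n\tau^{(\omega+1)/2}$ [8]. For flows with linear or separable convex costs it gives $n^{1+o(1)}$ operations [4], and a nearly linear bound for minimum-cost flow on dense graphs [3].

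The closest earlier work is that of Jiang, Kyng and Zöcklein [9]. They solve LO in logarithmically many iterations, each consisting of a dense matrix inversion and $\tilde O(n^2)$ operations of randomized coordinate mirror descent.

We show that logarithmically many iterations suffice for CCO, and that the inversion can be replaced by a crude preconditioner. All results assume a strictly feasible start.

- For every $K\ge2$, the method needs $O(1+L/\log K)$ iterations when its last correction is computed exactly. With a preconditioner of quality $\kappa$, an iteration amounts to about $K^2\kappa^2N$ local updates (Theorem 1).
- Given a tree decomposition with bags of size $\tau$, every CCO problem can be solved in $\tilde O(n\tau^{\omega-1}L)$ expected operations (Theorem 2). Already for LO this improves [8] by the factor $\tau^{(3-\omega)/2}$.
- For CCO with network structure the cost is nearly linear in $n$ (Theorem 3). For minimum-cost flow with polynomially bounded data, the factor $n^{o(1)}$ of [4] becomes a power of $\log n$ (Corollary 1). We know of no earlier bound of this form for all graphs.

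We count real operations and do not analyse bit complexity. The local updates are sequential, so we claim no gain in parallel depth. For dense LO with $n$ much larger than $m$, the bound $\tilde O(nm+m^{2.5})$ of [3] remains better than Theorem 2.

Three ingredients come from [9]: using the classical $\ell_1$-stability of the central path for long steps, recentering in the Chen–Harker–Kanzow–Smale parametrization, and doing so by coordinate mirror descent with nonuniform sampling. Our mirror map is a block form of the hyperbolic entropy [7]. Cut preconditioners for undirected flows are due to Sherman [19], and dynamic ones were used within an IPM in [2]. Lemma 7 combines ideas from [3] and [6]. The main new ingredient is the operator of Lemma 1, which makes recentering possible with a static preconditioner and no projection. Lemma 3 allows such steps to be chained.

Section 2 recalls the problem and its algebra. Section 3 describes the method, Section 4 analyses it, and Section 5 concludes.

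We write $(x;y)$ for stacked vectors, $x^j$ for the $j$th block of $x$, and $\|\cdot\|$ for the Euclidean or spectral norm. Arithmetic, comparisons, square roots, $\exp$, $\log$, and uniform or Gaussian draws have unit cost. The constant $\omega\ge2$ is such that $t\times t$ matrices can be multiplied in $O(t^\omega)$ operations. The symbol $\tilde O$ hides powers of $\log(n+K+L)$. Finally, $\mathbb E[X;\Omega]$ is the expectation of $X$ times the indicator of $\Omega$.

## 2. CCO and its Jordan algebra

For $\theta_j\in(0,\pi/2)$ let
$$\mathcal Q^{n_j}_{\theta_j}=\{(x_0;\bar x)\in\mathbb R^{n_j}:x_0\ge\cot(\theta_j)\|\bar x\|\},\qquad j=1,\dots,N.$$
The case $n_j=1$ is a half-line. Let $\mathcal Q$ be the product of these cones, and let $I_\theta$ be the diagonal matrix with blocks $\operatorname{diag}(1,\cot\theta_j,\dots,\cot\theta_j)$. As in [12], the problems are
$$\min\{c^TI_\theta^2x:\ AI_\theta^2x=b,\ x\in\mathcal Q\},\tag{P}$$
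$$\max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal Q\},\tag{D}$$
where $A=[A_1,\dots,A_N]$ has full row rank. The duality gap is $x^TI_\theta^2s$.

Multiplying $x,s,c$ by $I_\theta$ and replacing $A$ by $AI_\theta$ turns every angle into $\pi/4$. This preserves the gap and the zero pattern of $A$. We therefore take all angles to be $\pi/4$ and use the ordinary inner product.

On one block the Jordan product is $x\circ s=(x^Ts;\,x_0\bar s+s_0\bar x)$, the identity is $e=(1;0)$, and the eigenvalues of $x$ are $x_0\pm\|\bar x\|$. Functions of $x$ act on its eigenvalues. On one block,
$$\|x\|^2=\tfrac12\big(\lambda_{\max}^2(x)+\lambda_{\min}^2(x)\big),\qquad \langle x,x^{-1}\rangle=1,\qquad \|x\|\le\sqrt2\langle e,x\rangle\ \text{ for }x\in\mathcal Q.\tag{1}$$

The quadratic representation $P(w)$ is, on each block, a diagonal matrix plus a matrix of rank one. We use the following standard facts [1]. For $w\in\operatorname{int}\mathcal Q$, the matrix $P(w)$ is symmetric, maps $\mathcal Q$ onto itself, and has spectrum in $[\lambda_{\min}^2(w),\lambda_{\max}^2(w)]$. Moreover,
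$$P(w^t)=P(w)^t,\qquad P(w^{1/2})e=w,$$
$$(P(w)x)^{-1}=P(w^{-1})x^{-1},\qquad P(P(w)x)=P(w)P(x)P(w).$$
The NT scaling point of $x,s\in\operatorname{int}\mathcal Q$ is the unique $w\in\operatorname{int}\mathcal Q$ with $P(w)s=x$.

## 3. Large-update IPM

### 3.1. Central path

Let $(x^0,y^0,s^0)$ be strictly feasible, with NT scaling point $w^0$. Put
$$\mu^0=\frac{\langle x^0,s^0\rangle}N,\qquad v^0=\frac{P((w^0)^{1/2})s^0}{\sqrt{\mu^0}},\qquad \lambda_0=\lambda_{\min}(v^0).$$
Since $\|v^0\|^2=N$, we have $\lambda_0\le1$. The analysis in [12] assumes $\lambda_0>1/\sqrt2$, which we do not need. For $0<\varepsilon\le\mu^0$ define
$$L=\log\frac{2N\mu^0}{\lambda_0\varepsilon}.\tag{2}$$

Large cones are expensive to update, so we weight them. Let
$$\rho_j=1+\frac{Nn_j}{n},\qquad R=\sum_j\rho_j=2N,\qquad a^j=\sqrt{\rho_j}\,e^j,\qquad \|x\|_\rho=\sum_j\sqrt{\rho_j}\,\|x^j\|.$$
Then $\|a\|^2=\|a\|_\rho=R$ and $\|x\|\le\|x\|_\rho\le\sqrt R\|x\|$.

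Put $\bar\mu=\varepsilon/(2R)$. Strict feasibility implies that $\langle c,x\rangle-\frac{\bar\mu}2\sum_j\rho_j\log\det x^j$ attains its minimum subject to $Ax=b$. Hence there is a strictly feasible $(x^*,y^*,s^*)$ with
$$s^{*j}=\bar\mu\rho_j(x^{*j})^{-1},\qquad \langle x^*,s^*\rangle=R\bar\mu.\tag{3}$$
This single point of the weighted central path is the comparison point in all iterations.

The algorithm keeps a scaling point $w\in\operatorname{int}\mathcal Q$, a vector $y$, a barrier parameter $\mu\ge\bar\mu$ and a resolution $\nu\le1$. Feasibility is restored only at the end. Define
$$G=P(w^{1/2})A^T,\qquad d=\frac{P(w^{1/2})(c-A^Ty)}{\sqrt\mu}-a,\tag{4}$$
$$\tilde x=\frac{P(w^{-1/2})x^*}{\sqrt\mu},\qquad \tilde s=\frac{P(w^{1/2})s^*}{\sqrt\mu},\qquad p^*=\tilde x-a,\qquad q^*=\tilde s-a.$$
Feasibility of the comparison point gives
$$G^Tp^*=b/\sqrt\mu-G^Ta,\qquad q^*-d\in\operatorname{range}G.\tag{5}$$
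Our proximity measure, used only in the analysis, is
$$\delta=\frac{\|p^*\|_\rho+\|q^*\|_\rho}{R\nu}.$$

### 3.2. Search directions

Let $\kappa\ge1$. Consider a matrix $M=GY$ whose columns are divided into blocks with weights $\rho_l\ge1$ of total at most $\kappa R$. These weights define $\|\sigma\|_\rho$ for coefficient vectors $\sigma$. We call $M$ a **$\kappa$-frame** at $w$ if $\|M\|\le1$ and every $q\in\operatorname{range}G$ can be written as
$$q=M\sigma\quad\text{with}\quad\|\sigma\|_\rho\le\kappa\|q\|_\rho.$$
The orthogonal projection onto $\operatorname{range}G$ is a $1$-frame. Much sparser frames may exist, as we shall see.

A *search problem* consists of vectors $\beta,d$ and a continuous map $p:\mathbb R^n\to\mathbb R^n$ acting block by block. With $q(z)=p(z)-z$, we require $\|p^j(z)\|,\|q^j(z)\|\le\|z^j\|$. For $v=(z;\sigma)$ put
$$r_1=q(z)-d-M\sigma,\qquad r_2=M^Tp(z)-\beta,\qquad r=(r_1;r_2),$$
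$$f=Mr_2-r_1,\qquad F=(f;\ M^Tf-r_2).\tag{6}$$

We follow $-F$ by random jumps in a mirror variable $u$. With $i$ running over all blocks of $v$, let
$$h_i=\cosh\frac{\|u^i\|}{\sqrt{\rho_i}},\qquad H(u)=\sum_i\rho_ih_i,\qquad v=\nabla H(u).$$
Note that $\|v\|_\rho\le H(u)$. A **jump rule** is a finite family of vectors $g_\alpha$ and rates $\pi_\alpha>0$, continuous in $u$, such that
$$\sum_\alpha g_\alpha=F,\qquad \|g_\alpha^i\|\le\sqrt{\rho_i}\,\pi_\alpha,\qquad \sum_{\alpha,i}\frac{h_i\|g_\alpha^i\|^2}{\pi_\alpha}\le4\|r\|^2.\tag{7}$$

The procedure $\mathrm{Search}(p,\beta,d,1)$ runs a continuous-time Markov process from $u=0$, in which $u$ jumps to $u-g_\alpha/(16\pi_\alpha)$ at rate $\pi_\alpha$. It stops at an independent time, uniform in $[0,T]$, and returns $v$. Its **load** is the time integral of
$$H(u)+\|r\|^2+\|d\|_\rho.$$
In both of our implementations the total jump rate is at most a constant times this integrand. For general $\nu>0$, $\mathrm{Search}(p,\beta,d,\nu)$ runs the procedure on $p(\nu\,\cdot)/\nu$, $\beta/\nu$, $d/\nu$ and multiplies the output by $\nu$.

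Two maps $p$ are used. The *clipping map* $p_\nu$ projects each $z^j$ onto the ball of radius $\nu\sqrt{\rho_j}$ about the origin. The *centering map* is $p_c(z)=\hat x-a$, where
$$\hat x^j=\tfrac12\Big(z^j+\big((z^j)^2+4\rho_je^j\big)^{1/2}\Big),\qquad \hat s^j=\hat x^j-z^j=\rho_j(\hat x^j)^{-1}.$$
In this case $q(z)=\hat s-a$. Both $p_c$ and $q$ act on eigenvalues by $1$-Lipschitz functions that vanish at zero, so the required norm bounds hold.

### 3.3. The generic algorithm for CCO

A **$\chi$-correction**, for $\chi\ge1$, is a solution $\bar p$ of $G^T\bar p=b/\sqrt\mu-G^Ta$ whose norm is at most $\chi$ times the least possible. One NT system gives $\chi=1$.

Fix $K\ge2$. Let $I_1$ and $I_2$ be the least integers with
$$K^{2I_1}\bar\mu\ge2R\mu^0/\lambda_0^2,\qquad K^{I_2}\ge1000KR\chi.$$
Set $I=I_1+I_2$ and
$$D=1000KI,\qquad \ell=\operatorname{arsinh}(4\kappa RD),\qquad T=1600K\kappa\ell,$$
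$$B=60TRI,\qquad J=\lceil\log_4(5K^{I_2+1}BD)\rceil.$$
In Figure 1, $d$ always has its current value from (4).

> **Start.** $w:=w^0$, $y:=y^0$, $\mu:=K^{2I_1}\bar\mu$, $\nu:=1$.
>
> **For** $k=0,\dots,I$:
>
> 1. Build a $\kappa$-frame $M=GY$ at $w$.
> 2. Repeat $J$ times: if $d\ne0$, put $\nu':=\|d\|_\rho/(8R)$, compute $(z;\sigma):=\mathrm{Search}(p_{\nu'},0,d,\nu')$, and set $y:=y-\sqrt\mu\,Y\sigma$.
> 3. If $k=I$, leave the loop.
> 4. Compute $(z;\sigma):=\mathrm{Search}(p_c,\ Y^Tb/\sqrt\mu-M^Ta,\ d,\ \nu)$. Fail if $\|z\|_\rho>B$.
> 5. Set $w^j:=P((w^j)^{1/2})\hat x^j/\sqrt{\rho_j}$ for all $j$. If $k<I_1$, set $\mu:=\mu/K^2$. Otherwise set $\nu:=\nu/K$.
>
> **End.** Compute a $\chi$-correction $\bar p$. If $\|\bar p\|,\|d\|\le\frac12$, return $x=\sqrt{\bar\mu}P(w^{1/2})(a+\bar p)$, $y$ and $s=c-A^Ty$. Otherwise fail.

Figure 1: *Large-update algorithm*

## 4. Analysis of the algorithm

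### 4.1. Iteration bound

A *witness* for a search problem is a triple $(p',q',\sigma')$ with $M^Tp'=\beta$ and $q'=d+M\sigma'$. Given one, put
$$v'=(p'-q';\sigma'),\qquad \Psi(z)=-\langle p(z)-p',\,q(z)-q'\rangle.$$
The first lemma shows that $F$ controls both $\Psi$ and the residual, although $M$ need not be a projection.

**Lemma 1.** *For every witness and every $v$,*
$$\langle F,v-v'\rangle\ge\Psi+\tfrac12\|r\|^2,\qquad \|f\|^2\le2\|r\|^2,\qquad\|F\|^2\le4\|r\|^2.$$

*Proof.* Write $\dot p=p-p'$, $\dot q=q-q'$ and $\dot\sigma=\sigma-\sigma'$. Then $r_1=\dot q-M\dot\sigma$ and $r_2=M^T\dot p$. Hence
$$\begin{aligned}\langle F,v-v'\rangle&=\langle f,\dot p-r_1\rangle-\langle\dot p,M\dot\sigma\rangle\\&=\|r_1\|^2+\|r_2\|^2-\langle Mr_2,r_1\rangle-\langle\dot p,\,r_1+M\dot\sigma\rangle.\end{aligned}$$
The last term, with its sign, is $\Psi$. Also $\langle Mr_2,r_1\rangle\le\frac12\|r\|^2$. Finally, both $f$ and $M^Tf-r_2=(M^TMr_2-r_2)-M^Tr_1$ have norm at most $\|r_1\|+\|r_2\|$. ∎

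In particular a jump rule always exists. Take one jump for each block, with $g_i$ equal to $F^i$ padded by zeros and
$$\pi_i=h_i+\|F^i\|^2/\rho_i.\tag{8}$$

**Lemma 2.** *Consider $\mathrm{Search}(p,\beta,d,\nu)$ with a witness, and put $V=\|v'\|_\rho/\nu$. Suppose that $\operatorname{arsinh}(2V)\le\ell$ and that $\Psi\ge-8R\nu^2$ everywhere. Then the process makes finitely many jumps almost surely, and its output satisfies*
$$\mathbb E\big[\Psi+\tfrac14\|r\|^2\big]\le\frac{16\nu^2V\ell}{T},\qquad \mathbb E\|z\|_\rho\le\nu(4V\ell+2TR).$$
*The expected load is $O\big(T(V\ell+TR+\|d\|_\rho/\nu)\big)$.*

*Proof.* By homogeneity take $\nu=1$. The convex conjugate of $H$ is
$$H^*(v)=\sum_i\rho_i\Big(t_i\operatorname{arsinh}t_i-\sqrt{1+t_i^2}\Big),\qquad t_i=\|v^i\|/\sqrt{\rho_i}.$$
It satisfies $0\le H^*(v)+H(0)\le\|v\|_\rho\operatorname{arsinh}\|v\|_\rho$. Put
$$\mathcal E(u)=H(u)-\langle v',u\rangle+H^*(v')\ge0.$$
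Then $\mathcal E(0)\le V\ell$. From $2\langle v',u\rangle\le H(u)+H^*(2v')$ and $H(0)\le2\kappa R\le TR$ we obtain
$$H(u)\le2\mathcal E(u)+2V\ell+TR.\tag{9}$$

The Hessian of $H$ is block diagonal, and its $i$th block has norm at most $h_i$. By the second condition in (7), $h_i$ grows along a jump by a factor at most $e^{1/16}<2$. Taylor's formula, (7) and Lemma 1 give
$$\begin{aligned}\sum_\alpha\pi_\alpha\Big[\mathcal E\Big(u-\frac{g_\alpha}{16\pi_\alpha}\Big)-\mathcal E(u)\Big]&\le-\frac{\langle F,v-v'\rangle}{16}+\frac{4\|r\|^2}{256}\\&\le-\frac1{16}\Big(\Psi+\frac14\|r\|^2\Big).\end{aligned}$$
The right side is at most $R/2$.

By (9) the set $\{\mathcal E\le C\}$ is bounded, so the rates are bounded on it. Apply Dynkin's formula up to the exit time from this set. Exit occurs before time $T$ with probability at most $(V\ell+TR/2)/C$. Letting $C\to\infty$ shows that there is no explosion. Fatou's lemma then gives, for $t\le T$,
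$$\mathbb E\,\mathcal E(u_t)+\frac1{16}\,\mathbb E\int_0^t\Big(\Psi+\frac14\|r\|^2\Big)dt'\le V\ell.$$

Taking $t=T$ proves the first estimate. Since $\Psi\ge-8R$, we also get
$$\mathbb E\,\mathcal E(u_t)\le V\ell+TR/2,\qquad \mathbb E\int_0^T\|r\|^2dt\le64V\ell+32TR.$$
By (9), $\mathbb EH(u_t)\le4V\ell+2TR$. The other two claims follow. ∎

The next lemma shows that Step 2 adapts $y$ to the current scaling.

**Lemma 3.** *If Step 2 starts with $d=d_0$, then at its end*
$$\mathbb E\|d\|_\rho\le\tfrac43\|q^*\|_\rho+4^{-J}\|d_0\|_\rho.$$
*Each of its calls has expected load $O(T^2R)$.*

*Proof.* Consider one call. Let $q'$ minimize $\|\cdot\|_\rho$ over $d+\operatorname{range}G$. By (5), $\|q'\|_\rho\le\min\{\|d\|_\rho,\|q^*\|_\rho\}$. The frame property gives a witness $(0,q',\sigma')$ with $\|\sigma'\|_\rho\le2\kappa\|d\|_\rho$. Thus $V\le24\kappa R$.

The clipping map satisfies $-\langle p,q\rangle=\nu'\|q\|_\rho$ and $\|p^j\|\le\nu'\sqrt{\rho_j}$. Therefore
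$$\Psi\ge\nu'\big(\|q\|_\rho-\|q'\|_\rho\big)\ge-8R\nu'^2.$$
Lemma 2 gives the load bound and $\mathbb E[\Psi+\frac14\|r\|^2]\le R\nu'^2$.

The new value of $d$ is $d_+=d+M\sigma=q-r_1$. Since $\|r_1\|_\rho\le\sqrt R\|r_1\|\le R\nu'+\|r_1\|^2/(4\nu')$, we obtain
$$\mathbb E\|d_+\|_\rho\le\|q'\|_\rho+2R\nu'\le\|q^*\|_\rho+\tfrac14\|d\|_\rho.$$
Now iterate this inequality $J$ times. ∎

By (5), the search problem in Step 4 has a witness $(p^*,q^*,\sigma')$ with $\|\sigma'\|_\rho\le\kappa(\|q^*\|_\rho+\|d\|_\rho)$. For this witness,
$$V\le2\kappa R\Big(\delta+\frac{\|d\|_\rho}{R\nu}\Big).\tag{10}$$
We now describe the effect of Step 5. A subscript $+$ marks the new values.

**Lemma 4.** *For this witness and every $z$, we have $\Psi\ge-2R\nu^2$ and*
$$\delta_+\le K\Big(\frac{6\Psi}{R\nu^2}+13\Big).$$
*If $\|z\|_\rho\le B$, then for every $s\in\mathbb R^n$ the norms of corresponding blocks of $P(w_+^{1/2})s$ and $P(w^{1/2})s$ differ by a factor at most $2B$.*

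*Proof.* Let $\check x=P(w_+^{-1/2})x^*/\sqrt\mu$ and $\check s=P(w_+^{1/2})s^*/\sqrt\mu$. Step 5 gives $(w_+^j)^{-1}=P((w^j)^{-1/2})\hat s^j/\sqrt{\rho_j}$. Hence $\langle a,\check s\rangle=\langle\hat x,\tilde s\rangle$ and $\langle a,\check x\rangle=\langle\hat s,\tilde x\rangle$. By (1) and (3),
$$\Psi=-\langle\hat x-\tilde x,\hat s-\tilde s\rangle=\langle a,\check x+\check s\rangle-R-R\bar\mu/\mu.\tag{11}$$

Suppose first that $k<I_1$. Then $\nu=\nu_+=1$, and (11) gives $\Psi+2R\ge0$. The new scaled comparison point is $(K\check x,K\check s)$. By (1),
$$R\delta_+\le\sqrt2K(\Psi+2R)+2R\le K(6\Psi+13R).$$

Suppose now that $k\ge I_1$, so that $\mu=\bar\mu$. By (3), $\check x^j=\sqrt{\rho_j}\xi^j$ and $\check s^j=\sqrt{\rho_j}(\xi^j)^{-1}$ for some $\xi\in\operatorname{int}\mathcal Q$. Let $\psi_j\ge0$ be the mean of $t+t^{-1}-2$ over the two eigenvalues $t$ of $\xi^j$. Then (11) reads $\Psi=\sum_j\rho_j\psi_j\ge0$.

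Every eigenvalue $t$ of $\xi^j$ or its inverse satisfies $(t-1)^2\le2\psi_j(1+|t-1|)$. Consequently
$$|t-1|\le2\psi_j+\sqrt{2\psi_j}\le3\psi_j/\nu+\nu/2.$$
Summing over the blocks gives $R\nu_+\delta_+\le6\Psi/\nu+R\nu$. Since $\nu_+=\nu/K$, the bound follows.

For the last claim put $\zeta^j=\hat x^j/\sqrt{\rho_j}$. The eigenvalues of $\zeta$ and $\zeta^{-1}$ are at most $1+\sqrt2\|z\|\le2B$. Now use $P(w_+)=P(w^{1/2})P(\zeta)P(w^{1/2})$. ∎

**Lemma 5.** *At the start, $\delta\le3$ and $\|d\|_\rho\le2R$.*

*Proof.* From $\langle x^0-x^*,s^0-s^*\rangle=0$ we get
$$\sqrt{\mu\mu^0}\,\langle v^0,\tilde x+\tilde s\rangle=N\mu^0+\varepsilon/2\le R\mu^0.$$
We have $v^0-\lambda_0e\in\mathcal Q$, $\rho_j\le R$ and $\mu\ge2R\mu^0/\lambda_0^2$. Hence, by (1),
$$\|\tilde x\|_\rho+\|\tilde s\|_\rho\le\sqrt{2R}\,\langle e,\tilde x+\tilde s\rangle\le R.$$
Thus $\delta\le3$. The second claim follows from $d=\sqrt{\mu^0/\mu}\,v^0-a$ and $\|v^0\|_\rho\le\sqrt{RN}$. ∎

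These lemmas give the main result.

**Theorem 1.** *Let the start be strictly feasible, $0<\varepsilon\le\mu^0$ and $K\ge2$. Run the algorithm with any $\kappa$-frames, any jump rules and any $\chi$-correction. It performs at most*
$$I+1=O\Big(1+\frac{L+\log\chi}{\log K}\Big)$$
*iterations. Every output is strictly feasible and has duality gap at most $\varepsilon$. With probability at least $3/4$, the algorithm produces an output and its total load is*
$$O(IJT^2N)=I\cdot K^2\kappa^2N\log^{O(1)}(K\kappa\chi NI).$$

*Proof.* An output satisfies the linear equations by construction. The eigenvalues of $\bar p$ and $d$ have modulus at most $1/\sqrt2$, so $a+\bar p$ and $a+d$ lie in $\operatorname{int}\mathcal Q$. The gap is
$$\bar\mu\langle a+\bar p,a+d\rangle\le\bar\mu\big(\sqrt R+\tfrac12\big)^2\le2R\bar\mu=\varepsilon.$$

Let $\delta_k$ be the proximity in iteration $k$, and let $D_k=\delta_k+\|d\|_\rho/(R\nu)$, evaluated after Step 2. Let $\Omega_k$ be the event that every iteration $i<k$ had $D_i\le D$ and passed the test in Step 4. We prove by induction that
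$$\mathbb E[\delta_k;\Omega_k]\le19K,\qquad \mathbb E[D_k;\Omega_k]\le50K.\tag{12}$$

The first bound holds for $k=0$ by Lemma 5. Suppose it holds for $k$. On $\Omega_k$, Lemmas 4 and 5 show that Step 2 starts with
$$\|d_0\|_\rho\le2KB(R+RD)+R\le5KBDR\le4^JR\nu.$$
Lemma 3 yields $\mathbb E[D_k;\Omega_k]\le\frac73\cdot19K+1\le50K$.

Let $k<I$ and $\Omega_k'=\Omega_k\cap\{D_k\le D\}$. This event is determined before Step 4. On it Lemma 2 applies, by (10) and Lemma 4. Moreover $\mathbb E[V;\Omega_k']\le100K\kappa R$. By the choice of $T$,
$$\mathbb E[\Psi;\Omega_k']\le R\nu^2,\qquad \mathbb E[\|z\|_\rho;\Omega_k']\le3TR,$$
and the expected load of Step 4 on $\Omega'_k$ is $O(T^2R)$. Lemma 4 now gives $\mathbb E[\delta_+;\Omega_k']\le19K$. Since $\Omega_{k+1}\subseteq\Omega_k'$ and $\delta_+\ge0$, this completes the induction.

By Markov's inequality,
$$\Pr(\Omega_k\setminus\Omega_{k+1})\le\frac{50K}{D}+\frac{3TR}{B}=\frac1{10I}.$$
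So $\Pr(\Omega_I)\ge9/10$. By (12), the event $\Omega=\Omega_I\cap\{D_I\le500K\}$ has probability at least $4/5$. On $\Omega$, at the end,
$$\|p^*\|+\|d\|\le500KR\,K^{-I_2}\le\frac1{2\chi}.$$
By (5), $\|\bar p\|\le\chi\|p^*\|$, so the final test is passed. The expected total load on $\Omega$ is $O(IJT^2R)$. One more use of Markov's inequality, at a loss of $1/20$, finishes the proof. ∎

We turn load into running time as follows. Suppose that, in every state, an implementation spends an expected $C$ operations or fewer per unit of load. Until the load reaches the bound of Theorem 1, it then spends in expectation at most $C$ times that bound. We abandon a run that exceeds twenty times this amount, in addition to its set-up costs. If the auxiliary randomized routines fail with total probability at most $1/10$, a run succeeds with probability at least $1/2$. Repeating until success gives an algorithm that is always correct and needs at most two runs on average.

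### 4.2. Arithmetic cost for general problems

Join two rows of $A$ if both have a nonzero entry in the same block $A_j$. The resulting graph contains the pattern of the NT matrix $AP(w)A^T$. Suppose we are given a tree decomposition of it with $O(n)$ bags, each of size at most $\tau$. A single bag with $\tau=m$ is always possible.

**Lemma 6.** *There is a binary tree of depth $\Delta=O(\log 2n)$, whose leaves are the $n$ coordinates, with the following property. For each $w$, a factorization $G=US$ can be computed in $\tilde O(n\tau^{\omega-1})$ operations. Here $U$ has orthonormal columns and $S$ is triangular with $\tilde O(n\tau)$ nonzeros, after reordering. Each column of $U$ is attached to a node and vanishes outside the leaves below it. Each node carries at most $\tau$ columns.*

*Proof.* The rows meeting $A_j$ form a clique and hence lie in one bag. By duplicating bags, give the decomposition maximum degree three and assign to each coordinate of block $j$ its own bag containing these rows.

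Recursively delete an edge of the decomposition that leaves at least a quarter of the current coordinates on each side. Such an edge is incident with a centroid. This produces the binary tree.

Attach each row of $A$, and the corresponding column of $G$, to the lowest node containing all coordinates of the blocks that it meets. A row attached to an inner node lies in both end bags of the deleted edge. A row attached to a leaf lies in the bag of that leaf. So each node carries at most $\tau$ columns.

Apply block Gram–Schmidt from the leaves upward. At a node with $t$ leaves, orthonormalize its columns by a Cholesky factorization of their Gram matrix. There are at most $\min\{t,\tau\}$ of them, since $G$ has full column rank. Then project them out of the at most $\Delta\tau$ columns attached to its ancestors. Only the $t$ rows below the node are involved, so this costs $\tilde O(\Delta t\tau^{\omega-1})$ operations. Columns in disjoint subtrees have disjoint supports, and the values of $t$ sum to at most $n(\Delta+1)$. ∎

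**Lemma 7.** *Let $Q\ge2$. After $n\tau\log^{O(1)}(nQ)$ operations of preparation, a vector $\phi=UU^T\xi+\zeta$ can be maintained under changes of single entries of $\xi$ and $\zeta$. One may request an entry of $\phi$, the number $\|\phi\|^2$, or an index $i$ drawn with probability $\phi_i^2/\|\phi\|^2$. Outside an event of probability $1/Q$, the first $Q$ adaptively chosen changes and requests are handled exactly, each in $\tau\log^{O(1)}(nQ)$ expected operations.*

*Proof.* A row of $U$ has at most $(\Delta+1)\tau$ nonzeros. So we can maintain $U^T\xi$ and $U^T\zeta$, compute entries of $\phi$, and update
$$\|\phi\|^2=\|U^T\xi\|^2+2\langle U^T\xi,U^T\zeta\rangle+\|\zeta\|^2.$$

For each node draw a Gaussian sketching matrix with $O(\Delta^2\log(nQ))$ rows, acting on the leaves below it. Store its products with the columns of $U$ attached to the node, its ancestors and its descendants. This uses each nonzero of $U$ at most $\Delta+1$ times.

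At each node, maintain the sketch of the part of $\phi$ that comes from $\zeta$ and from the columns attached within its subtree. A change of one entry of $\zeta$ or $U^T\xi$ affects only one path of nodes. The remaining part involves at most $\Delta\tau$ columns and is added on demand.

For a fixed $\phi$, the sketches give the squared norms of all subtree restrictions within a factor $1\pm1/(4\Delta)$, except with probability $Q^{-2}$. Descend from the root, choosing children in proportion to these estimates. Leaf $i$ is then reached with a known probability
$$\hat\pi_i\ge\frac{\phi_i^2}{2\|\phi\|^2}.$$
Accept it with probability $\phi_i^2/(2\hat\pi_i\|\phi\|^2)$, and repeat on rejection. Each trial succeeds with probability $1/2$, and the result has exactly the required law.

The run can therefore be coupled with one that uses an exact sampler, until a sketch is first inaccurate. The requests of the exact run are independent of the sketches. A union bound over them finishes the proof. ∎

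**Theorem 2.** *Let a CCO problem be given with a strictly feasible start and a tree decomposition as above, and let $0<\varepsilon\le\mu^0$ and $K\ge2$. A strictly feasible solution with gap at most $\varepsilon$ can be found in an expected $O(1+L/\log K)$ iterations, each with one factorization. The expected number of operations is*
$$\tilde O\big((n\tau^{\omega-1}+K^2n\tau)(1+L/\log K)\big).$$
*For $K=2$ this is $\tilde O(n\tau^{\omega-1}L)$. The dimensions and angles of the cones are arbitrary.*

*Proof.* Use $M=UU^T$ and $Y=S^{-1}U^T$, so that $\kappa=1$. The least-norm correction is obtained by applying $US^{-T}$, so that $\chi=1$. In both search problems $\beta\in\operatorname{range}M$, and (6) becomes
$$F=\big(M(p+\sigma)+d-q-\beta;\ M(\sigma+d-q)\big).$$
Maintain both parts by Lemma 7, with $Q$ a sufficiently large fixed power of $n+K+L$.

We simulate the rule (8). Run a clock of rate $H+\|F\|^2\le H+4\|r\|^2$. At a tick, select block $i$ with probability proportional to $\rho_ih_i+\|F^i\|^2$. The first term is sampled from a tree of partial sums and the second by Lemma 7. Execute the jump with probability $1/\rho_i$.

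A jump in a block of dimension $n_i$ costs $\tilde O(n_i\tau)$ operations, and $n_i/\rho_i\le n/N$. So a unit of load costs $\tilde O(n\tau/N)$ expected operations. Setting up a call costs $\tilde O(n\tau)$. Now apply Lemma 6, Theorem 1 and the remark after it. ∎

For example, if $L=O(\log N)$ and $K$ is a fixed positive power of $N$, the expected number of factorizations is bounded by a constant.

### 4.3. Arithmetic cost on networks

We say that a CCO problem has **network structure** if the following conditions hold.

- The cones are divided into nonempty groups of bounded total dimension, one for each arc $\eta$ of a directed graph.
- The variables $x_\eta$ of a group define a flow $\langle t_\eta,x_\eta\rangle$ on its arc.
- The equations are local equations $A_\eta x_\eta=b_\eta$, together with a prescribed net inflow at every node but one.

This covers capacities and, for example, convex quadratic arc costs.

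For a scaling point $w$, let $\mathcal L_\eta$ be the range of $P(w_\eta^{1/2})A_\eta^T$. Let $\hat t_\eta$ be the component of $P(w_\eta^{1/2})t_\eta$ orthogonal to $\mathcal L_\eta$, and put
$$\gamma_\eta=\|\hat t_\eta\|=\min_{y_\eta}\|P(w_\eta^{1/2})(t_\eta+A_\eta^Ty_\eta)\|.\tag{13}$$
We regard $\gamma_\eta$ as an undirected capacity, and write $\gamma(X)$ for the capacity of the cut around a node set $X$. The set of arcs with $\gamma_\eta>0$ does not depend on $w$. These arcs connect the graph, because $A$ has full row rank. Let $W_0$ be the ratio of the largest to the smallest positive capacity at $w^0$.

We use the following known result on congestion approximators [14, 16, 17].

> Given a connected undirected graph with at most $n$ edges and integer capacities in $[1,W]$, a randomized algorithm finds a family $\mathcal X$ of node sets in $n\log^{O(1)}(nW)$ operations. Each node lies in $\log^{O(1)}(nW)$ of the sets. With high probability, every demand vector $g$ of sum zero that satisfies $|\sum_{i\in X}g_i|\le\gamma(X)$ for all $X\in\mathcal X$ can be routed with congestion $\log^{O(1)}(nW)$.

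Rounding to powers of two extends this to real capacities of ratio at most $W$. The union of the families from independent runs makes the failure probability geometrically small.

**Lemma 8.** *Suppose that $\mathcal X$ has the routing property above with congestion $\Gamma\ge1$, and that each node lies in at most $\Gamma$ of its sets. Then an $O(\Gamma^2)$-frame can be built in $O(n\Gamma\log 2n)$ operations. It has a jump rule that costs $O(\Gamma\log(2n\Gamma))$ operations per unit of load. An $n$-correction costs $O(n\log 2n)$ operations.*

*Proof.* **The frame.** For a node potential $\phi$, let $\nabla_\eta\phi$ be its difference along $\eta$. The range of $G$ consists of all vectors with
$$q_\eta=o_\eta+\hat t_\eta\nabla_\eta\phi,\qquad o_\eta\in\mathcal L_\eta.$$
Take as columns an orthonormal basis of each $\mathcal L_\eta$. For each nonempty proper set $X\in\mathcal X$, add the column given by $o=0$ and $\phi=\mathbf 1_X/\gamma(X)$.

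By linear programming duality,
$$\min\Big\{\sum_X|\sigma_X|:\ \phi-\sum_X\frac{\sigma_X\mathbf 1_X}{\gamma(X)}\text{ is constant}\Big\}$$
equals the maximum of $\langle g,\phi\rangle$ over the demands $g$ in the routing property. Routing $g$ bounds this maximum by $\Gamma\sum_\eta\gamma_\eta|\nabla_\eta\phi|$. By orthogonality, both $\gamma_\eta|\nabla_\eta\phi|$ and $\|o_\eta\|$ are at most $\|q_\eta\|$. Hence every $q\in\operatorname{range}G$ has a coefficient vector of $\ell_1$-norm $O(\Gamma\|q\|_\rho)$.

Let $m_{jl}$ be the norm of block $j$ of column $l$. Then $m_{jl}\le1$ and $\sum_jm_{jl}=O(1)$, and each block meets $O(\Gamma)$ columns. Divide all columns by a suitable multiple of $\Gamma$, so that all row and column sums of $(m_{jl})$ are at most one. The resulting matrix $M$ has $\|M\|\le1$ by Schur's test. With scalar column blocks of weight one, it is an $O(\Gamma^2)$-frame. Products with $M$, $Y$ and their transposes cost $O(n\Gamma)$ operations.

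**The jump rule.** For each column $l$, let $g_l$ have the single nonzero entry $-r_{2,l}$, in the position of $\sigma_l$. Put
$$\pi_l=h_l+|r_{2,l}|.$$
For each cone $j$, let $f^{(j)}$ be $f^j$ padded by zeros, and put
$$g_j=\big(f^{(j)};\,M^Tf^{(j)}\big),\qquad \pi_j=h_j+\|q^j-d^j\|+\sum_lm_{jl}\pi_l.$$
These vectors sum to $F$. Since $f=M(r_2+\sigma)-(q-d)$ and $|\sigma_l|\le h_l$, we have $\|f^j\|\le\pi_j$. This gives the second condition in (7). Since $h_j+\sum_lh_lm_{jl}^2\le\pi_j$, the sum in the third condition is at most $\|f\|^2+\|r_2\|^2\le3\|r\|^2$.

To simulate the rule, keep the numbers $h_j+\|q^j-d^j\|$ and two copies of each $\pi_l$ in a tree of partial sums. Their total is $O(H+\|r\|^2+\|d\|_\rho)$. Run a clock at this total rate, and at each tick select an entry in proportion to its value.

- The entry of cone $j$ triggers jump $j$.
- The first copy of $\pi_l$ triggers jump $l$.
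- The second copy triggers jump $j$ with the fixed probability $m_{jl}$, and nothing with the remaining probability.

This produces the stated rates. We store $u$, $v$, $p$, $q$ and $r_2$, and evaluate $f^j$ and $\pi_j$ only when jump $j$ occurs. Each jump reads and changes $O(\Gamma)$ stored numbers.

**The correction.** The local equations fix the $\mathcal L_\eta$-component of $\bar p_\eta$. It remains to meet given demands by a flow $\varphi$. This flow contributes $\varphi_\eta\hat t_\eta/\gamma_\eta^2$ to $\bar p_\eta$, and $\sum_\eta\varphi_\eta^2/\gamma_\eta^2$ to $\|\bar p\|^2$.

Route the demands on a spanning tree of maximum capacity. A tree arc has the largest capacity in its fundamental cut. Hence, for any other flow $\varphi'$ meeting the demands,
$$\frac{|\varphi_\eta|}{\gamma_\eta}\le\sum_{\eta'}\frac{|\varphi'_{\eta'}|}{\gamma_{\eta'}}.$$
The Cauchy–Schwarz inequality shows that the norm is within a factor $n$ of the minimum. ∎

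**Theorem 3.** *Let a CCO problem with network structure be given with a strictly feasible start, and let $0<\varepsilon\le\mu^0$. A strictly feasible solution with gap at most $\varepsilon$ can be found in an expected $O(L)$ iterations and*
$$n\,\big(L+\log(2nW_0)\big)^{O(1)}$$
*expected operations. No NT system is solved.*

*Proof.* Take $K=2$ and $\chi=n$. Since $n=O(N)$, we have $I=O(L)$. Put $\Lambda=L+\log(2nW_0)$ and $W=\exp(c_0\Lambda^2)$ for a constant $c_0$.

For capacities of ratio at most $W$, the cited result and Lemma 8 give frames with $\kappa=\Lambda^{O(1)}$. We make their failure probability at most $1/(10(I+1))$ each. With this $\kappa$ we have $\log B=O(\Lambda+\log c_0)$.

By (13) and Lemma 4, an iteration that passes Step 4 changes each capacity by a factor at most $2B$. The ratio therefore never exceeds $W_0(2B)^{2I}$, which is at most $W$ when $c_0$ is large enough.

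The load bound of Theorem 1 is now $N\Lambda^{O(1)}$. A unit of load costs $\Lambda^{O(1)}$ operations, and all other work costs $n\Lambda^{O(1)}$. The remark after Theorem 1 completes the proof. ∎

**Corollary 1.** *Consider a feasible minimum-cost flow problem on a connected directed graph with $E$ arcs. Let its capacities, costs and demands be integers of absolute value at most $C$, where $C\ge1$. An optimal flow can be computed in $E\log^{O(1)}(2EC)$ expected real operations.*

*Proof.* Delete arcs of capacity zero. Represent each other arc by two half-lines, for its flow and its unused capacity, tied by one local equation. As is customary (compare [4]), add a new node joined to every old node in both directions, by uncapacitated arcs of cost $(E+1)C$.

No optimal flow uses a new arc. Otherwise its difference from a feasible flow of the original problem would contain a cycle that decreases two new arcs and has negative cost.

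Start with every old arc half full. Meet the demands with new-arc flows that are at least one and of size $O(EC)$. Take zero node potentials and multiplier $-2C$ for each local equation. All entries of $x^0$ and $s^0$ then lie between $1/2$ and $O(EC)$, and $\mu^0\ge1/2$. For $\varepsilon=1/2$, both $L$ and $\log W_0$ are $O(\log(2EC))$.

Theorem 3 gives a feasible flow whose cost is within $1/2$ of the optimum. A fractional flow with integer demands and capacities can be rounded in $O(E\log 2E)$ operations to a feasible integral flow of no greater cost [10]. The optimal value is an integer, so the rounded flow is optimal. ∎

## 5. Conclusion

The $O(\sqrt NL)$ NT systems of the full-step method can be replaced by $O(L)$ constructions of a preconditioner, each followed by local random updates. For general CCO, the total cost is then $\tilde O(L)$ times the bound $n\tau^{\omega-1}$ for one sparse factorization. For network structure, cuts serve as the preconditioner and the cost is nearly linear. A finite-precision analysis and a deterministic version remain open, as does the construction of sparse frames for other classes of matrices.

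## References

[1] Alizadeh, F. and Goldfarb, D. (2003). Second-order cone programming. *Mathematical Programming*, 95(1), 3–51.

[2] van den Brand, J., Chen, L., Kyng, R., Liu, Y. P., Meierhans, S., Probst Gutenberg, M. and Sachdeva, S. (2024). Almost-linear time algorithms for decremental graphs: min-cost flow from duality. *Proceedings of FOCS 2024*.

[3] van den Brand, J., Lee, Y. T., Liu, Y. P., Saranurak, T., Sidford, A., Song, Z. and Wang, D. (2021). Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *Proceedings of STOC 2021*.

[4] Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M. and Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. *Proceedings of FOCS 2022*.

[5] Cohen, M. B., Lee, Y. T. and Song, Z. (2021). Solving linear programs in the current matrix multiplication time. *Journal of the ACM*, 68(1).

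[6] Dong, S., Lee, Y. T. and Ye, G. (2020). A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. arXiv:2011.05365.

[7] Ghai, U., Hazan, E. and Singer, Y. (2020). Exponentiated gradient meets gradient descent. *Proceedings of ALT 2020*.

[8] Gu, Y. and Song, Z. (2022). A faster small treewidth SDP solver. arXiv:2211.06033.

[9] Jiang, S., Kyng, R. and Zöcklein, G. (2026). Solving linear programs in truly matrix multiplication time. arXiv:2612.24403.

[10] Kang, D. and Payor, J. (2015). Flow rounding. arXiv:1507.08139.

[11] Karmarkar, N. K. (1984). A new polynomial-time algorithm for linear programming. *Combinatorica*, 4(4), 373–395.

[12] Kheirfam, B. (2019). A new full-NT step interior-point method for circular cone optimization. *Croatian Operational Research Review*. doi: 10.17535/crorr.2019.0023.

[13] Lee, Y. T. and Sidford, A. (2019). Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033.

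[14] Li, J., Rao, S. and Wang, D. (2025). Congestion-approximators from the bottom up. *Proceedings of SODA 2025*.

[15] Nesterov, Yu. E. and Todd, M. J. (1998). Primal-dual interior-point methods for self-scaled cones. *SIAM Journal on Optimization*, 8(2), 324–364.

[16] Peng, R. (2016). Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time. *Proceedings of SODA 2016*.

[17] Räcke, H., Shah, C. and Täubig, H. (2014). Computing cut-based hierarchical decompositions in almost linear time. *Proceedings of SODA 2014*.

[18] Schmieta, S. H. and Alizadeh, F. (2003). Extension of primal-dual interior point algorithms to symmetric cones. *Mathematical Programming*, 96(3), 409–438.

[19] Sherman, J. (2013). Nearly maximum flows in nearly linear time. *Proceedings of FOCS 2013*.

[20] Song, Z. and Zhang, R. (2026). A matrix Lee-Sidford barrier and faster semidefinite programming. arXiv:2611.30757.

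[21] Wei, M. and Ye, G. (2023). Solving second-order cone programs deterministically in matrix multiplication time. MIT PRIMES research paper.
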